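# Fixed-Width Stopping Rules and the Minimal Sample Size for Stochastic Programs with Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed-width stopping rule should return an $\epsilon$-optimal solution with probability $1-\alpha$, using no more observations than the instance at hand requires. We determine how closely the second goal can be met under i.i.d. sampling, for $\alpha\le 1/10$ and bounded Lipschitz costs on a compact feasible set $X$. Convexity is not assumed. The benchmark is the smallest expected sample size of a procedure that is tailored to the instance and need only be correct for distributions with density at most two relative to the true one. We bound this benchmark from above and below by two versions of one minimum-energy quantity. We then show that a single rule, correct for every distribution, comes within a factor of order $1+\sqrt{\ln|X|/\ln(1/\alpha)}$ of the benchmark on every instance. This holds up to an iterated-logarithm term and an additive term governed by the range of the costs. For infinite $X$, a covering number replaces $|X|$. No rule can improve the order of this factor or dispense with either correction.

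**Key words.** Stochastic programming; Monte Carlo sampling; stopping rules; instance optimality

## 1 Introduction

Consider the stochastic program
$$z^*=\min_{x\in X}E_Pf(x,\tilde\xi), \tag{SP}$$
where $\tilde\xi$ takes values in a known set $\Xi$. Its distribution $P$ is accessed only through independent and identically distributed (i.i.d.) observations. From $n$ observations one forms the sampling problem
$$\min_{x\in X}\ \bar f_n(x),\qquad \bar f_n(x)=\frac1n\sum_{i=1}^nf(x,\tilde\xi^i). \tag{SP$_n$}$$
We make two assumptions throughout.

**(B1)** $X\subset\mathbb R^d$ is compact, and $f$ is bounded, measurable in $\xi$, and Lipschitz in $x$ uniformly over $\Xi$.

**(B2)** A continuous pseudometric $b$ on $X$ is known such that $f(x,\cdot)-f(y,\cdot)$ takes its values in an interval of length $b(x,y)$.

If $L$ is a Lipschitz constant, one can take $b(x,y)=2L\|x-y\|$. The assumptions cover every program with finite $X$ and bounded costs. They also cover two-stage linear programs with bounded $X$, finite $\Xi$ and finite recourse costs.

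Bayraksan and Pierre-Louis [4], building on [2, 3], sought rules that stop at the minimal sample size needed for an $\epsilon$-optimal solution. Their rules are valid as $\epsilon\downarrow0$. With a unique optimum and inflation factor $n^{-1/2}$, the sample sizes they analyze are asymptotic to $\epsilon^{-2}$ regardless of the instance. This leaves two questions. What is the minimal sample size of an instance, and how close to it can one rule come on all instances?

Fix $\epsilon>0$ and $0<\alpha\le1/10$, and put $\ell=\ln(1/\alpha)$. A *procedure*, possibly randomized, stops after $N$ observations and returns a point of $X$. It is *valid on* a class of distributions if, under each of them, it stops with probability one (w.p.1) and its output is $\epsilon$-optimal for that distribution with probability at least $1-\alpha$. Define
$$N^*(P)=\inf\{E_PN:\ \text{the procedure is valid on }\{Q:Q\le2P\}\}.$$
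Let $N^{\rm all}(P)\ge N^*(P)$ be the same infimum over procedures valid on all distributions on $\Xi$. These are demanding benchmarks. A competing procedure may have $P$ and an optimal solution built in, and use the data only to confirm them.

Our results involve two constants of the instance, defined in §2. The first, $\kappa$, is a ratio of cost ranges to optimality gaps. The second, $H$, is a log covering number, with $H\le\max\{1,\ln|X|\}$. Put $\Lambda=\ln\ln(\kappa+16)$. Throughout, $C$ and $c$ denote positive absolute constants. We prove the following.

1. $N^*(P)$ is bounded above and below by a minimum-energy quantity, up to constant factors and an additive $C\kappa\ell$. The two bounds use different caps on the size of a reweighting of $P$ (Theorem 7).

2. One procedure, valid on all distributions, satisfies for every $P$
$$E_PN\le C\Big(1+\sqrt{H/\ell}+\Lambda/\ell\Big)N^*(P)+C\kappa(H+\ell+\Lambda). \tag{1}$$
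This is our main result (Theorem 8).

3. None of the terms $\sqrt{H/\ell}$, $\Lambda/\ell$ and $\kappa H$ can be reduced in order, even against $N^{\rm all}$ (Theorem 9).

Earlier work on stochastic programs gives sufficient sample sizes [20], non-asymptotic confidence bounds [15] and worst-case work bounds for sequential sampling [27]. For a single mean, instance-optimal stopping is known [9]. For selection problems, the standard instance-wise lower bounds compare $P$ with one alternative at a time. They are sharp as $\alpha\downarrow0$ [10, 13], but at fixed $\alpha$ they can fall a factor of order $\ln|X|$ short of the upper bounds; see [6, 18] for bandit versions of this gap. Local minimax analyses [17, 31, 32] use a different benchmark, a worst case over instances near $P$. Bound (1) compares with the best procedure at $P$ itself, and replaces $\ln|X|$ by its square root.

A square-root gap between checking and learning is familiar for discrete distributions [11, 30] and, in the worst case, for verifying classifiers [14, 26]. Bound (1) shows that, apart from the stated corrections, the gap is no larger for any instance of (SP). The stopping rule itself uses standard ingredients [2, 22, 24]. The new part is the lower bound on all of its competitors, whose alternatives we build from the errors that (SP$_n$) makes.

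Section 2 introduces the interval estimator and the constants. Section 3 proves two inequalities for reweighted samples. We analyze the procedure in §4, compare it with the minimal sample size in §5, and prove sharpness in §6. Section 7 concludes.

## 2 Interval Estimation and Constants of an Instance

Write $Pg=E_Pg(\tilde\xi)$, $\langle g,g'\rangle=P(gg')$ and $\|g\|^2=\langle g,g\rangle$. Let $P_ng$ be the sample mean of $g$. Let $\mu_x=E_Pf(x,\tilde\xi)-z^*$ be the optimality gap of $x$, and fix any optimal solution $x^*$.

Let $s_n^2(x,y)$ be the unbiased sample variance of $f(x,\tilde\xi)-f(y,\tilde\xi)$. For $n\ge2$ and $t>0$, define
$$U_n(x,t)=\max_{y\in X}\Big\{\bar f_n(x)-\bar f_n(y)+s_n(x,y)\sqrt{2t/n}+5b(x,y)\,t/n\Big\}. \tag{2}$$
As in [4], this consists of a gap estimate, a sampling error and an inflation term. Here all three are inside the maximization.

Maurer and Pontil [22, Theorem 4] proved the following for i.i.d. variables in $[0,1]$ with sample variance $s^2$. With probability at least $1-2e^{-t}$, the mean exceeds the sample mean by at most $s\sqrt{2t/n}+7t/(3(n-1))$. Applying this to the term $y=x^*$ in (2) gives, for fixed $x$,
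$$\Pr\big(\mu_x>U_n(x,t)\big)\le2e^{-t}. \tag{3}$$

The remaining quantities are used only in the analysis. Define $u_x:\Xi\to\mathbb R$ by
$$f(x,\xi)-f(x^*,\xi)=\mu_x-(\mu_x+\epsilon)u_x(\xi), \tag{4}$$
and set
$$\kappa=\max\Big\{1,\ \max_{x\in X}\frac{b(x,x^*)}{\mu_x+\epsilon}\Big\},\qquad V=\max_{x\in X}\|u_x\|^2.$$
Each $u_x$ has mean zero and range of length at most $\kappa$, so $|u_x|\le\kappa$ and $V\le\kappa^2$. The constant $V$ is a version of the condition number of [28].

Let $H\ge1$ be the least number for which there is a set $Y\subseteq X$, with $|Y|\le e^H$, such that every $u_x$ is uniformly within $1/16$ of some $u_y$, $y\in Y$. By (B1), $H\le Cd\ln(2+L\operatorname{diam}(X)/\epsilon)$.

If $Ph=0$ and $|h|\le1$, then $P_h=(1+h)P$ is a distribution. Every $Q\le2P$ has this form. By (4), $x^*$ fails to be $\epsilon$-optimal under $P_h$ exactly when $\langle h,u_x\rangle>1$ for some $x$. For $0<r\le1$, let
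$$A(r)=\Big\{h:\ Ph=0,\ |h|\le r,\ \max_{x\in X}\langle h,u_x\rangle>1\Big\}.$$
For a finitely supported probability $\pi$ on $A(r)$, define the *energy*
$$I_t(\pi)=\sum_{h,h'}\pi(h)\pi(h')e^{t\langle h,h'\rangle},$$
and let
$$T(r)=\inf\{t\ge0:\ I_t(\pi)\ge1/\alpha\text{ for every such }\pi\}.$$
Energies of this form underlie the second moment method in hypothesis testing [16].

If $A(r)$ is empty, then $T(r)=0$. Otherwise a point mass shows that $T(r)\ge\ell>1$. The function $t\mapsto I_t(\pi)$ is convex with nonnegative derivative at zero, so it is nondecreasing. By Jensen's inequality, $I_{jt}\ge I_t^j$ for $j\ge1$. Therefore, for every $\pi$ on $A(r)$,
$$I_t(\pi)\ge\alpha^{-j}\quad\text{whenever }t\ge jT(r). \tag{5}$$
We abbreviate $T=T(1/10)$.

## 3 Two Inequalities for Reweighted Samples

For a function $g$ on $\Xi^m$, let $Sg$ be its expected value after the following perturbation. Independently, each coordinate is kept with probability $1/5$ and is otherwise replaced by a fresh draw from $P$. This turns a sample from $P_h$ into a sample from $P_{h/5}$.

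The first result is a reverse hypercontractive inequality of the kind developed in [5, 25] and applied to hypothesis testing in [21]. We prove the form we need.

**Lemma 1** *Let $Ph=0$ and $|h|\le1$. For every bounded measurable $g\ge0$ on $\Xi^m$,*
$$E_{P_h^m}\big[1/S(g^2)\big]\le\big(E_{P_{h/5}^m}\,g\big)^{-2}.$$

**Proof.** By monotone convergence we may assume that $g$ is bounded away from zero.

First let $m=1$, and normalize so that $Pg^2=1$. Put $s=g-1$, $\sigma^2=Ps^2$ and $a=P_hs$. Then $Ps=-\sigma^2/2$ and $P_hs^2\le2\sigma^2$. Since $S(g^2)\ge1+2s/5\ge3/5$,
$$\frac1{S(g^2)}\le1-\frac{2s}5+\frac{4s^2}{15}.$$
Also $P_{h/5}g=1+a/5-2\sigma^2/5$. Using $1+z\le e^z$, we get
$$P_h\big[1/S(g^2)\big]\,(P_{h/5}g)^2\le\exp\Big(\frac{8\sigma^2}{15}-\frac{4\sigma^2}5\Big)\le1.$$

For $m>1$, let $S'$ perturb coordinates $2,\dots,m$, and put $\gamma=(S'(g^2))^{1/2}$. For a positive function $G$ of those coordinates, let $M(G)=(E_{P_h^{m-1}}G^{-2})^{-1/2}$. The functional $M$ is concave, by the reverse Minkowski inequality. Apply in turn the case $m=1$, concavity, and the induction hypothesis:
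$$\Big(E_{P_h^m}[1/S(g^2)]\Big)^{-1/2}\ge M\big(E_{\xi^1\sim P_{h/5}}\gamma\big)\ge E_{\xi^1\sim P_{h/5}}M(\gamma)\ge E_{P_{h/5}^m}g.\qquad\blacksquare$$

The next proposition is the source of the square root in (1). Suppose some solutions often look too good in a sample. We select one of them at random and consider the conditional distribution of an observation, given the selection. Its deviation from $P$, once amplified, belongs to $A(1/10)$. Because these deviations are conditional expectations of a sample mean, their inner products concentrate and their energy is small.

The selection is the exponential mechanism of [23], used in the spirit of [1]. The relative entropy step follows [8].

**Proposition 2** *There is an absolute constant $C_0$ such that, if*
$$n\ge C_0\Big(T\sqrt{1+H/\ell}+\kappa(H+\ell)\Big), \tag{6}$$
*then $\Pr\big(\max_{x\in X}P_nu_x>1/8\big)\le\alpha^2$.*

**Proof.** Put $D=H+4\ell$ and $\lambda=1/(1000\kappa)$. For $y\in Y$, define
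$$e_y=\exp\{\lambda n(P_nu_y-1/16)\},\qquad w_y=\frac{e_y}{1+\sum_{z\in Y}e_z},\qquad p_y=Ew_y.$$
On the event in the statement, some $e_y\ge1$, and hence $\sum_yw_y\ge1/2$. The probability of that event is therefore at most $2\sum_yp_y$.

Let $Y'=\{y\in Y:p_y\ge e^{-D}\}$ and $p=\sum_{y\in Y'}p_y$. The other $p_y$ sum to at most $\alpha^4$. Since $4\alpha^4\le\alpha^2$, it suffices to prove $p\le\alpha^4$. We may assume that $Y'$ is nonempty.

For $y\in Y'$, let $R_y$ be the distribution on $\Xi^n$ with density $w_y/p_y$ relative to $P^n$. It is exchangeable. Let $q_y$ be the density of its one-dimensional marginal relative to $P$, and put $h_y=40(q_y-1)$. Then $Ph_y=0$, and for every bounded $g$ with $Pg=0$,
$$\langle h_y,g\rangle=40\,E_{R_y}P_ng. \tag{7}$$

*Step 1: $h_y\in A(1/10)$.* Changing one observation multiplies each $e_z$ by a factor between $e^{-\lambda\kappa}$ and $e^{\lambda\kappa}$. So it multiplies $w_y$ by at most $e^{1/500}$. Hence $q_y(\xi)\le e^{1/500}q_y(\xi')$ for all $\xi,\xi'$. As $Pq_y=1$, this gives $|q_y-1|\le1/400$ and $|h_y|\le1/10$.

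Next, $e_y\ge w_y$. Writing KL for relative entropy,
$$\lambda n\big(E_{R_y}P_nu_y-1/16\big)\ge E_{R_y}\ln w_y=\mathrm{KL}(R_y,P^n)+\ln p_y\ge-D.$$
For large $C_0$ we have $D/(\lambda n)\le1/32$. By (7), $\langle h_y,u_y\rangle\ge40/32>1$.

*Step 2: $h_y$ has small norm.* Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Since $w_y\le1$,
$$nP(q_y\ln q_y)\le\mathrm{KL}(R_y,P^n)\le D.$$
For $|s|\le1/2$ we have $(1+s)\ln(1+s)\ge s+s^2/3$. Therefore $\|h_y\|^2\le4800D/n$.

*Step 3: the energy is small.* Let $\pi$ put mass $p_y/p$ on $h_y$, for $y\in Y'$. Take $t=5T$, so that $4t\le n$ for large $C_0$. Fix $z\in Y'$. By (7) and Jensen's inequality,
$$\begin{aligned}
\sum_{y\in Y'}p_ye^{t\langle h_y,h_z\rangle}
&\le\sum_{y\in Y'}E\big[w_ye^{40tP_nh_z}\big]\\
&\le\big(Pe^{40th_z/n}\big)^n\\
&\le\exp\big(1600t^2\|h_z\|^2/n\big).
\end{aligned}$$
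The last line uses $|40th_z/n|\le1$, $Ph_z=0$, and $e^s\le1+s+s^2$ for $|s|\le1$. Averaging over $z$, and using (5) and Step 2,
$$\alpha^{-5}\le I_t(\pi)\le p^{-1}\exp\big(CT^2D/n^2\big).$$
For large $C_0$, condition (6) makes the exponent at most $\ell$. Hence $p\le\alpha^4$. ■

## 4 Sequential Procedure

### 4.1 Description

As in [4], one sample generates a candidate and an independent sample assesses it. The sample sizes double, and both samples are drawn afresh at every iteration. We call this the doubling sequential procedure (DSP).

**DSP:**

*Input:* $\epsilon$, $\alpha$ and the pseudometric $b$.

*Output:* A solution, with the confidence interval $[0,\epsilon]$ on its optimality gap.

0. Set $k=1$.
1. Put $n_k=2^k$ and $\ell_k=\ln(2k(k+1)/\alpha)$. Solve (SP$_{n_k}$) with new observations to obtain $\hat x_k$, breaking ties by any measurable rule.
2. Compute $U_{n_k}(\hat x_k,\ell_k)$ from $n_k$ further new observations.
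3. If $U_{n_k}(\hat x_k,\ell_k)\le\epsilon$, set $K=k$ and return $\hat x_k$.
4. Otherwise increase $k$ by one and go to 1.

The total number of observations satisfies $N\le2^{K+2}$. The procedure does not use $H$, $\kappa$, $V$ or $T$.

### 4.2 Validity and Finite Stopping

**Proposition 3** *DSP is valid on all distributions on $\Xi$, and $EN<\infty$ under each of them.*

**Proof.** Condition on $\hat x_k$ and apply (3), which holds for every distribution. The probability that iteration $k$ accepts a candidate with gap above $\epsilon$ is at most $\alpha/(k(k+1))$. These bounds sum to $\alpha$.

By (B1), both sample average functions converge uniformly in probability to the objective function. The last two terms in (2), with $n=n_k$ and $t=\ell_k$, tend to zero uniformly. So the probability that the test in step 3 succeeds tends to one. The iterations are independent, and hence $E2^K<\infty$. ■

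### 4.3 Expected Sample Size

**Proposition 4** *For every $P$, DSP satisfies*
$$E_PN\le C\Big(T\sqrt{1+H/\ell}+\kappa H+(V+\kappa)(\ell+\Lambda)\Big). \tag{8}$$

**Proof.** Consider an iteration at which $n=n_k$ satisfies (6) and
$$n\ge C_1\big((V+\kappa)\ell_k+\kappa H\big), \tag{9}$$
where $C_1$ is a large absolute constant. Write $\hat x=\hat x_k$. Let $P_n$ and $P_n'$ denote means over the first and second samples. We claim that each of the following events has probability at least $0.99$:

- (a) $\max_xP_nu_x\le1/8$;
- (b) $\max_xP_n'u_x\le1/8$;
- (c) $P_n'u_{\hat x}\ge-1/8$;
- (d) $\max_xP_n'u_x^2\le W$, where $W=4V+2\kappa^2(H+5)/n+1$.

Proposition 2 gives (a) and (b). Chebyshev's inequality, conditional on $\hat x$, gives (c). For (d), note that $0\le u_y^2/\kappa^2\le1$, so
$$E\exp(nP_n'u_y^2/\kappa^2)\le\exp(2nV/\kappa^2).$$
Thus $P_n'u_y^2\le2V+\kappa^2(H+5)/n$ for all $y\in Y$, except with probability $e^{-5}$. Every $x$ satisfies $u_x^2\le2u_y^2+1$ for some $y\in Y$, which proves (d).

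Suppose all four events occur. Since $\bar f_n(\hat x)\le\bar f_n(x^*)$ in the first sample, (4) and (a) give $\mu_{\hat x}\le\epsilon/7$.

Fix $y\in X$ and put $a=\mu_{\hat x}+\mu_y+2\epsilon$. In the second sample, (4) and (b)–(d) give
$$\bar f_n(\hat x)-\bar f_n(y)\le\mu_{\hat x}-\mu_y+a/8,\qquad s_n(\hat x,y)\le a\sqrt{2W}.$$
The triangle inequality gives $b(\hat x,y)\le\kappa a$. By (9),
$$2\sqrt{W\ell_k/n}+5\kappa\ell_k/n\le1/8.$$
The expression maximized in (2) is therefore at most
$$\mu_{\hat x}-\mu_y+a/4\le\tfrac54\mu_{\hat x}+\tfrac12\epsilon<\epsilon.$$
So such an iteration, if reached, stops with probability at least $0.9$.

Finally, $\ell_k\le\ell+2\ln(2k)$. For $B\ge1$, the inequality $2^k\ge B\ln(2k)$ holds whenever $2^k\ge CB\ln\ln(B+16)$. Since $V+\kappa\le2\kappa^2$, conditions (6) and (9) hold for all $k\ge k_0$, where $2^{k_0}$ is at most the right-hand side of (8). Hence
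$$E_PN\le2^{k_0+2}\sum_{i\ge0}(0.2)^i,$$
which proves (8). ■

## 5 The Minimal Sample Size

### 5.1 Two Reductions

We use the following consequence of [19, Lemma 1]. Let $P$ and $Q$ be mutually absolutely continuous, and let a procedure stop w.p.1 under both. For any event $G$ determined when it stops,
$$E_PN\cdot\mathrm{KL}(P,Q)\ge\Pr\nolimits_P(G)\ln\frac1{\Pr_Q(G)}-\ln2. \tag{10}$$
This gives the classical type of lower bound.

**Lemma 5** $V\le\max\{6\kappa,\ 54N^*(P)/\ell\}$.

**Proof.** Suppose $V>6\kappa$, and choose $y$ with $\|u_y\|^2=V$. Put $h=3u_y/V$, so that $|h|\le1/2$.

No point $x$ is $\epsilon$-optimal under both $P_h$ and $P_{-h}$. Otherwise, by (4),
$$2z^*\le2Pf(x,\cdot)\le P_hf(y,\cdot)+P_{-h}f(x^*,\cdot)+2\epsilon=2z^*+\mu_y-3(\mu_y+\epsilon)+2\epsilon<2z^*.$$

Take a procedure valid on $\{Q\le2P\}$. For one choice of $Q\in\{P_h,P_{-h}\}$, the event that its output is not $\epsilon$-optimal for $Q$ has $P$-probability at least $1/2$. Its $Q$-probability is at most $\alpha$. Moreover, $\mathrm{KL}(P,Q)\le\|h\|^2=9/V$. By (10), $9E_PN/V\ge\ell/2-\ln2\ge\ell/6$. ■

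The next lemma turns tests into procedures tailored to $P$.

**Lemma 6** *Let $\mathcal Q$ be a class of distributions containing $P$. Suppose that for each $j\ge1$ there is a test with at most $jm$ observations such that:*

- *it accepts with probability at least $1/2$ under $P$;*
- *it accepts with probability at most $\alpha2^{-j-1}$ under every $Q\in\mathcal Q$ for which $x^*$ is not $\epsilon$-optimal.*

*Then some procedure valid on $\mathcal Q$ has $E_PN\le4m$.*

**Proof.** Run the tests on consecutive blocks of observations, and return $x^*$ at the first acceptance. In parallel, feed the same observations to DSP at level $\alpha/2$, and use its output if it stops first. The combined procedure stops w.p.1 and errs with probability at most $\alpha$. Under $P$, its expected sample size is at most $\sum_j2^{1-j}jm=4m$. ■

### 5.2 Energy Bounds on the Minimal Sample Size

**Theorem 7** *Assume (B1), (B2) and $\alpha\le1/10$. For every $P$:*

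*(i) $T(1/10)\le C\big(N^*(P)+\kappa\ell\big)$.*

*(ii) $N^*(P)\le C\,T(1)$.*

*(iii) If $\Xi$ is finite and every scenario has probability at least $p_0>0$, then*
$$N^{\rm all}(P)\le C\Big(T(1/10)+\frac{\ell+\ln|\Xi|}{p_0}\Big).$$

**Proof.** (i) Take a procedure valid on $\{Q\le2P\}$ with $E_PN\le N^*(P)+1$. We first turn it into a test. Put
$$m_1=\lceil4(N^*(P)+1)\rceil,\qquad m_2=\lceil(16V+2\kappa)\ell\rceil,\qquad m=m_1+m_2.$$
Run the procedure on the first $m_1$ observations, and reject if it has not stopped. If it returns $z$, accept when the mean of $u_z$ over the last $m_2$ observations is at most $1/2$.

Under any $Q\le2P$, the variance of $u_z$ is at most $2V$. By Bernstein's inequality, this sample mean deviates from $Qu_z$ by $1/2$ or more in a given direction with probability at most $\alpha$. In particular, the test accepts under $P$ with probability at least $\frac34(1-\alpha)\ge\frac23$.

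Now let $h\in A(1/10)$ and $Q=P_{2h}$. Some $y$ has $Qu_y>2$, so by (4) the gap of $x^*$ under $Q$ exceeds $2\epsilon$. Any $z$ that is $\epsilon$-optimal for $Q$ then improves on $x^*$ by more than $\epsilon$, which means $Qu_z>1$. Thus the test accepts under $P_{2h}$ with probability at most $2\alpha$.

Let $a:\Xi^m\to[0,1]$ be the probability of acceptance given the observations. Then
$$E_{P_{10h}^m}Sa=E_{P_{2h}^m}a\le2\alpha.$$
Lemma 1, applied with the zero reweighting and $g=\sqrt a\ge a$, gives $E_{P^m}[1/Sa]\le9/4$.

Let $\pi$ be finitely supported on $A(1/10)$, and let $Z$ be the density of $\sum_h\pi(h)P_{10h}^m$ relative to $P^m$. Hölder's inequality under $P^m$ yields
$$1=(EZ)^3\le E[Z\,Sa]\;E[1/Sa]\;E[Z^2]\le\tfrac92\,\alpha\,E[Z^2].$$
On the other hand,
$$E[Z^2]=\sum_{h,h'}\pi(h)\pi(h')\big(1+100\langle h,h'\rangle\big)^m\le I_{100m}(\pi).$$
Hence $I_{100m}(\pi)\ge2/(9\alpha)\ge\alpha^{-1/4}$. Jensen's inequality gives $I_{400m}(\pi)\ge1/\alpha$. So $T(1/10)\le400m$, and Lemma 5 completes the proof of (i).

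(ii) Fix $r\le1$ with $A(r)$ nonempty and $T(r)$ finite. For $j\ge1$, put $m=\lceil50(j+2)T(r)\rceil\le151jT(r)$. For $h\in A(r)$, let $Z_h$ be the density of $P_{h/5}^m$ relative to $P^m$.

Let $\phi$ be the element of least norm in the closed convex hull of the $Z_h$ in $L^2(P^m)$, and put $\rho=E_{P^m}\phi^2$. The function $\phi$ is bounded and nonnegative. The projection inequality gives
$$E_{P_{h/5}^m}\phi\ge\rho\qquad\text{for all }h\in A(r).$$
For $|s|\le1$ we have $(1+s/25)^m\ge e^{ms/50}-1$. So, by (5),
$$\rho\ge\inf_\pi I_{m/50}(\pi)-1\ge\alpha^{-(j+2)}-1.$$

Put $\psi=S(\phi^2)/\rho$, and accept if $\psi\le4$. Since $E_{P^m}\psi=1$, this test accepts under $P$ with probability at least $3/4$. For $h\in A(r)$, Lemma 1 gives $E_{P_h^m}[1/\psi]\le1/\rho$. The acceptance probability under $P_h$ is therefore at most
$$4/\rho\le5\alpha^{j+2}\le\alpha2^{-j-1}.$$
Lemma 6, with $r=1$, proves (ii). If $A(1)$ is empty, one can return $x^*$ without sampling.

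(iii) Use the preceding test with $r=1/10$, omitting it if $A(1/10)$ is empty. Also draw $\lceil C(j\ell+\ln|\Xi|)/p_0\rceil$ further observations, and require each scenario frequency to be within $5\%$ of its probability under $P$.

By Chernoff's bound, this second check passes under $P$ with probability at least $3/4$. If some probability under $Q$ differs from that under $P$ by more than $10\%$, it passes with probability at most $\alpha2^{-j-1}$. Every other $Q$ for which $x^*$ is not $\epsilon$-optimal equals $P_h$ for some $h\in A(1/10)$. Lemma 6 applies to the class of all distributions. ■

### 5.3 Comparison with DSP

**Theorem 8** *Assume (B1), (B2) and $\alpha\le1/10$. DSP is valid on all distributions on $\Xi$. For every $P$ and every $\epsilon>0$,*
$$E_PN\le C\Big(1+\sqrt{H/\ell}+\Lambda/\ell\Big)N^*(P)+C\kappa(H+\ell+\Lambda).$$

**Proof.** Validity is Proposition 3. Theorem 7(i) gives
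$$T\sqrt{1+H/\ell}\le C\big(1+\sqrt{H/\ell}\big)N^*(P)+C\kappa(H+\ell).$$
Lemma 5 gives
$$V(\ell+\Lambda)\le54(1+\Lambda/\ell)N^*(P)+6\kappa(\ell+\Lambda).$$
Substitute both into (8). ■

The additive term is of lower order when the noise is not degenerate. Suppose that for every $x$, the standard deviation of $f(x,\tilde\xi)-f(x^*,\tilde\xi)$ is at least $\nu\,b(x,x^*)$, where $0<\nu\le1$. Then $V\ge\nu^2\kappa^2$ unless $\kappa=1$, and Lemma 5 gives
$$\kappa\le6\nu^{-2}+\nu^{-1}\sqrt{54N^*(P)/\ell}.$$
For bounded $H$ and fixed $\nu$ and $\alpha$, the additive term is therefore $o(N^*(P))$ as $N^*(P)\to\infty$.

The argument also applies to (SP$_n$) alone. By Proposition 2 and Theorem 7(i), all of its optimal solutions are $\epsilon$-optimal with probability at least $1-\alpha^2$ once
$$n\ge C\Big(N^*(P)\sqrt{1+H/\ell}+\kappa(H+\ell)\Big).$$

## 6 Lower Bounds for All Stopping Rules

Parts (i) and (ii) of the next theorem use the familiar separation between testing and learning. Part (iii) is a form of Farrell's iterated-logarithm bound [12]; its proof follows the idea of [7].

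**Theorem 9** *Let $\alpha\le1/10$. In each case below there is a program satisfying (B1) and (B2) such that every procedure valid on all distributions has an instance $P$ with the stated properties.*

*(i) For $d\ge1$ and $\epsilon\le1/10$: $|X|=2^d$, $\kappa\le2/\epsilon$, and*
$$E_PN\ge cd/\epsilon^2,\qquad N^{\rm all}(P)\le C(\sqrt{d\ell}+\ell)/\epsilon^2.$$

*(ii) For $d\ge1$ and $\epsilon\le1/10$: $|X|=2^d$, $\kappa\le2/\epsilon$, and*
$$E_PN\ge cd/\epsilon,\qquad N^{\rm all}(P)\le C\ell/\epsilon.$$

*(iii) For an integer $J\ge20$ and $\epsilon=J^{-J}/2$: $|X|=2$ and, for some $\theta\in[J^{-J},J^{-1}]$, $\kappa\le2/\theta$ and*
$$E_PN\ge\frac{\ln J}{4\theta^2},\qquad N^{\rm all}(P)\le\frac{C\ell}{\theta^2}.$$

**Proof.** In all cases we take $b(x,y)=2$ for $x\ne y$. We use the standard bound on total variation distance
$$\mathrm{TV}(P^m,Q^m)^2\le2m\Big(1-\sum_\xi\sqrt{P(\xi)Q(\xi)}\Big). \tag{11}$$

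(i) and (ii). Let $X=\{-1,1\}^d$ and $\Xi=\{0\}\cup(\{1,\dots,d\}\times\{-1,1\})$. Put $f(x,0)=0$ and $f(x,(i,s))=\mathbf 1\{x_i\ne s\}$.

Choose $p,\eta\in(0,1]$ with $p\eta=10\epsilon$. For $v\in X$, let $P^{(v)}$ give mass $1-p$ to $0$ and mass $p(1+\eta sv_i)/(2d)$ to $(i,s)$. Under $P^{(v)}$, the gap of $x$ is $10\epsilon/d$ times its Hamming distance from $v$.

Given a valid procedure, we may assume that all its expected sample sizes are finite. Put $m=\lfloor10\max_vE_{P^{(v)}}N\rfloor$. Truncate the procedure at $m$ observations, with an arbitrary output if it has not stopped. Under each $P^{(v)}$, the output is within Hamming distance $d/10$ of $v$ with probability at least $0.8$. Its expected distance from $v$ is therefore at most $0.3d$.

Let $\tau$ be the largest total variation distance between the $m$-sample distributions of two neighboring vertices. Assouad's lemma [29, Theorem 2.12] states that the expected distance is at least $d(1-\tau)/2$ for some $v$. Hence $\tau\ge0.4$. By (11), $\tau^2\le2mp\eta^2/d$. Thus
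$$\max_vE_{P^{(v)}}N\ge0.008\,\frac d{p\eta^2}.$$

For (i), take $p=1$ and $\eta=10\epsilon$. If $v$ is not $\epsilon$-optimal under $Q$, then $\mathrm{TV}(P^{(v)},Q)\ge\epsilon/2$. By [11], a given distribution on $M$ points can be tested against all distributions at total variation distance at least $\gamma$, with both error probabilities at most $\delta$, using
$$O\Big(\gamma^{-2}\big(\sqrt{M\ln(1/\delta)}+\ln(1/\delta)\big)\Big)$$
observations. Take $\delta=\alpha2^{-j-1}$ and apply Lemma 6.

For (ii), take $p=10\epsilon$ and $\eta=1$. Let the $j$th test accept if $v$ has zero cost on $\lceil2j\ell/\epsilon\rceil$ observations. It always accepts under $P^{(v)}$. If $v$ is not $\epsilon$-optimal under $Q$, its expected cost exceeds $\epsilon$, and the test accepts with probability at most $\alpha^{2j}\le\alpha2^{-j-1}$. Lemma 6 applies again.

(iii) Let $X=\{0,1\}$, $\Xi=\{-1,1\}$ and $f(x,\xi)=x\xi$. Index distributions by their mean $\theta$. For $\theta>0$, consider the test that accepts when the sample mean is at least $\theta/2$. Hoeffding's inequality and Lemma 6 give $N^{\rm all}\le C\ell/\theta^2$.

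Put $\theta_j=J^{-j}$ for $1\le j\le J$. Suppose that a valid procedure has $E_{\theta_j}N<\ln J/(4\theta_j^2)$ for every $j$.

Consider the event that it returns $0$ within $\theta_j^{-2}/50$ observations. This event has probability at most $0.1$ under $-\theta_j$, and hence at most $0.3$ under $\theta_j$, by (11). Under $\theta_j$, the procedure returns $1$ with probability at most $0.1$. Together with Markov's inequality, this shows that
$$G_j=\Big\{\tfrac1{50}\,\theta_j^{-2}<N\le\tfrac52(\ln J)\,\theta_j^{-2}\Big\}$$
has probability at least $1/2$ under $\theta_j$.

The events $G_j$ are disjoint, because $125\ln J\le J^2$. One of them therefore has probability at most $1/J$ under $\theta=0$. The relative entropy of the distribution with mean $\theta_j$ from that with mean zero is at most $\theta_j^2$. So (10) gives
$$\tfrac14\ln J>\tfrac12\ln J-\ln2,$$
which is false for $J\ge20$. ■

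Each part isolates one term of (1). Fix $\alpha$.

- In (i), take $\epsilon=1/(10d)$ and let $d\to\infty$. Then $E_PN\ge c\sqrt{H/\ell}\,N^{\rm all}(P)$, and all other terms of (1) are $o(E_PN)$.
- In (ii), with the same choice, $E_PN\ge c\kappa H$, and the terms involving $N^*(P)$ are $o(E_PN)$.
- In (iii), $\Lambda\le2\ln J$, so $E_PN\ge c(\Lambda/\ell)N^{\rm all}(P)$. All other terms are $o(E_PN)$ as $J\to\infty$.

These comparisons remain true if $N^{\rm all}$ replaces $N^*$ in (1).

## 7 Conclusions

No valid fixed-width rule stops within a constant factor of the minimal sample size on every instance. For bounded Lipschitz costs, the best possible factor has order $1+\sqrt{H/\ln(1/\alpha)}$, apart from the iterated-logarithm and additive terms in (1). A rule that generates candidates from sampling problems attains it. The minimal sample size itself lies between two energy thresholds, up to constants and an additive term.

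The results count i.i.d. observations. They do not bound computation, and the maximization in (2) can be nonconvex even when (SP) is convex. They do not cover unbounded costs or variance-reduced sampling, and the absolute constants in the analysis are large. We have also not shown that $T(1/10)$ and $T(1)$ have the same order in general.

## References

[1] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[2] G. Bayraksan and D.P. Morton. Assessing solution quality in stochastic programs. *Mathematical Programming*, 108:495–514, 2006.

[3] G. Bayraksan and D.P. Morton. A sequential sampling procedure for stochastic programming. *Operations Research*, 59:898–913, 2011.

[4] G. Bayraksan and P. Pierre-Louis. Fixed-width sequential stopping rules for a class of stochastic programs. *SIAM Journal on Optimization*, 22:1518–1548, 2012.

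[5] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

[6] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

[7] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[8] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793, 1984.

[9] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496, 2000.

[10] R. Degenne and W.M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[11] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[12] R.H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

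[13] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[14] S. Goldwasser, G.N. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

[15] V. Guigues, A. Juditsky, and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software*, 32:1033–1058, 2017.

[16] Yu.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[18] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

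[19] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17:1–42, 2016.

[20] A.J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2001.

[21] J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2:103–163, 2019.

[22] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[23] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[24] V. Mnih, C. Szepesvári, and J.-Y. Audibert. Empirical Bernstein stopping. *ICML*, 2008.

[25] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097, 2013.

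[26] S. Mutreja and J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.

[27] R. Pasupathy and Y. Song. Adaptive sequential sample average approximation for solving two-stage stochastic linear programs. *SIAM Journal on Optimization*, 31:1017–1048, 2021.

[28] A. Shapiro, T. Homem-de-Mello, and J. Kim. Conditioning of convex piecewise linear stochastic programs. *Mathematical Programming*, 94:1–19, 2002.

[29] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[30] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46:429–455, 2017.

[31] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

[32] Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.
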